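# The sharp cost of writing a strongly pseudomonotone variational inequality as an equilibrium problem on a Hadamard manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit extragradient algorithm of Fan, Tan and Li has a curvature-free linear rate, governed by the condition number of a bifunction that is convex in its second variable. We determine how much of this rate survives for variational inequalities. Fix a compact convex set with interior in a Hadamard manifold of dimension at least two. Given a Lipschitz, strongly pseudomonotone vector field with condition number $\kappa$, allow any such bifunction having the same solutions as the field over every closed convex subset. As $\kappa\to\infty$, the best attainable condition number has worst-case order $\kappa$ if the set is flat. It has order $\kappa^2$ if the set is nonflat and either two-dimensional or of constant curvature. Otherwise it is infinite. The constants depend on the set.

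On nonflat surfaces we give fields on which the algorithm needs order $\kappa^2$ iterations for every pseudomonotone bifunction of this kind, provided the stepsizes are at most a fixed multiple of the reciprocal Lipschitz-type constant. On the whole hyperbolic plane, a quadratic lower bound holds for all stepsizes when the bifunction is given by an isometry-invariant pointwise formula.

## 1 Introduction

Let $C$ be a closed convex subset of a Hadamard manifold $\mathcal M$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem asks for $\bar x\in C$ with $f(\bar x,y)\ge0$ for all $y\in C$; see Colao et al. [3]. Its solution set is written $EP(f,C)$. For a vector field $A$, the choice
$$f_A(x,y)=\langle A(x),\log_xy\rangle,\qquad \log_x=\exp_x^{-1},$$
gives the variational inequality of Németh [4].

In 2020, Fan, Tan and Li [1] carried an algorithm of Hieu, Quy and Vy [2] over to Hadamard manifolds. From $x_0\in C$, $\lambda_0>0$ and $\mu\in(0,1)$, it computes
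$$
\begin{cases}
y_n=\arg\min_{y\in C}\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\
x_{n+1}=\arg\min_{y\in C}\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},
\end{cases}\tag{1}
$$
$$
\lambda_{n+1}=\min\left\{\lambda_n,\frac{\mu(d^2(x_n,y_n)+d^2(x_{n+1},y_n))}{2[f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1})]_+}\right\}.\tag{2}
$$
Suppose that $f(x,\cdot)$ is convex and that $f$ has Lipschitz-type constant $\gamma$ and strong pseudomonotonicity modulus $\beta$. If $\lambda_0\le\mu/(2\gamma)$, the stepsize is constant, and the proof of [1, Theorem 2] gives
$$d^2(x_{n+1},\bar x)\le\left(1-\min\{(1-\mu)/2,\ \beta\lambda_0\}\right)d^2(x_n,\bar x).\tag{3}$$
With suitable parameters, $O(1+\gamma/\beta)$ iterations therefore halve the error, whatever the curvature. In Euclidean space, taking $f=f_A$ gives the familiar $O(\kappa)$ bound for a field with condition number $\kappa$.

On a curved manifold this substitution is unavailable. Kristály et al. [5] showed that the functions $\langle v,\log_x\cdot\rangle$ are all affine only in the flat case, and in general they are not convex [6]. Li et al. [7] responded by weakening the convexity hypothesis. Bento, Cruz Neto and Melo [8] replaced the pairing by a Busemann function in the resolvent. These works leave open whether a better choice of bifunction restores the $O(\kappa)$ bound. The question also bears on the work of Cai et al. [10], who proved a curvature-free bound of order $\kappa^2$ for gradient descent in strongly monotone games and asked for one of order $\kappa$.

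The aim of this paper is to find the best possible choice. On a fixed compact convex set with interior, we show that the worst-case optimal ratio $\gamma/\beta$ is $\Theta(\kappa)$, $\Theta(\kappa^2)$ or $+\infty$, according to the curvature (Theorem 1). The quadratic loss occurs on every such nonflat set in a surface or a hyperbolic space, however small the set is. We then show that the iterates themselves suffer this loss, under a restriction either on the stepsizes (Theorem 2) or on the form of the bifunction (Theorem 3).

The closest quantitative work is that of Criscitiello and Boumal [9], who proved oracle lower bounds for convex minimization and showed that negative curvature obstructs convex interpolation. We borrow from them the use of distances to totally geodesic hypersurfaces in place of affine functions. Convexity of half-spaces in constant curvature was used for an extragradient method in [11]. Our lower bound comes from accumulating the Lipschitz-type inequality around a closed curve.

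Section 2 collects notation and standard facts. Section 3 proves the classification, and Section 4 the bounds on the iterates. Section 5 gives an explicit matrix example, and Section 6 discusses the scope of the results.

## 2 Preliminaries

Throughout, $\dim\mathcal M\ge2$. A *convex body* is a compact convex set with nonempty interior. We write $[x,y]$ for a geodesic segment and $P_{y,x}$ for parallel transport from $x$ to $y$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\mathcal M$ and $C$.

The following facts can be found in [12, 13]. The distance between two geodesics is a convex function of the parameter, and the distance to a closed convex set is convex. For a base point $o$, put $t(x)=d(x,o)$ and $X(x)=-\log_xo$. Then $X=\nabla(t^2/2)$ and $\langle\nabla_\xi X,\xi\rangle\ge\|\xi\|^2$. If $g$ is convex and lower semicontinuous and $p$ minimizes $g+d^2(x,\cdot)/(2\lambda)$ over $C$, then
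$$d^2(p,z)+d^2(x,p)\le d^2(x,z)+2\lambda(g(z)-g(p)),\qquad z\in C.\tag{4}$$
By Cartan's theorem, a convex body of constant curvature is isometric to a convex body in Euclidean or hyperbolic space. In that case we take $\mathcal M$ to be the model space.

**Definition 1.** A bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *$\beta$-strongly pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le-\beta d^2(x,y)$. It is *$\beta$-strongly monotone* if $f(x,y)+f(y,x)\le-\beta d^2(x,y)$ always holds. A field $A$ has one of these properties if $f_A$ does.

The field is *$L$-Lipschitz* if $\|P_{y,x}A(x)-A(y)\|\le Ld(x,y)$. We denote by $\mathcal V(\kappa)$ the fields on $C$ that are $L$-Lipschitz and $\rho$-strongly pseudomonotone for some $L,\rho>0$ with $L/\rho\le\kappa$.

**Definition 2.** A bifunction $f$ is a *reformulation* of $A$ if $EP(f,K)=EP(f_A,K)$ for every closed convex $K\subset C$.

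Agreement for $K=C$ alone would be too weak: it is achieved by $d^2(y,\bar x)-d^2(x,\bar x)$, where $\bar x$ is the solution. Definition 2 holds whenever $f(x,x)=0$ and $f(x,\cdot)$ is convex with gradient at $x$ a positive multiple of $A(x)$. It requires no smoothness, and $f$ may depend on the entire field.

**Lemma 1.**

(i) *Let $f$ be a pseudomonotone reformulation of $A$. If $f_A(y,x)\ge0$, then $f(y,x)\ge0$ and $f(x,y)\le0$. If $f_A(x,y)<0$, then $f(x,z)<0$ for some $z\in[x,y]$.*

(ii) *If $A$ is $\rho$-strongly pseudomonotone, then $\min\{f_A(x,y),f_A(y,x)\}\le-\frac\rho2d^2(x,y)$.*

*Proof.* For (i), take $K=[x,y]$. For (ii), let $m$ be the midpoint of $[x,y]$. Since $f_A(m,x)+f_A(m,y)=0$, we may assume $f_A(m,x)\ge0$. Then $f_A(x,y)=2f_A(x,m)\le-\frac\rho2d^2(x,y)$. ∎

## 3 The cost of reformulating the variational inequality

The hypotheses of [1] are as follows, with $\gamma$ the larger of the two Lipschitz-type constants.

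- (C1) $f$ is pseudomonotone and $f(x,x)=0$.
- (C2) $f(x,z)\le f(x,y)+f(y,z)+\gamma(d^2(x,y)+d^2(y,z))$.
- (C3) $f(x,\cdot)$ is convex and lower semicontinuous.
- (C4) $f(\cdot,y)$ is upper semicontinuous.
- (SP) $f$ is $\beta$-strongly pseudomonotone, with $\beta>0$.

For a convex body $C$, define
$$\Gamma_C(\kappa)=\sup_{A\in\mathcal V(\kappa)}\ \inf\{\gamma/\beta:\ f\text{ is a reformulation of }A\text{ satisfying (C1)–(C4), (SP)}\},$$
with $\inf\emptyset=+\infty$.

We first construct the hard fields. Suppose that $C$ is two-dimensional or has constant curvature. Fix an interior point $o$, with negative curvature at $o$ unless $C$ is flat, and fix $r>0$ with $\bar B(o,8r)\subset C$.

Let $\Sigma$ be a complete totally geodesic surface through $o$. In polar coordinates $(t,\varphi)$ its metric is $dt^2+G(t,\varphi)^2d\varphi^2$. Here $G(0,\varphi)=0$, $G\ge t$, and $-G_{tt}/G$ is the curvature. Put $E=\partial_\varphi/G$. For $0<\rho\le1$, define
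$$A_\rho=Z+\rho X.$$
In constant curvature, $Z$ is the Killing field of rotation about $o$ in the plane $T_o\Sigma$, oriented so that $Z=-GE$ on $\Sigma$. On other surfaces, $Z=JX=-tE$, where $J$ is rotation by a right angle.

**Lemma 2.** *The field $A_\rho$ belongs to $\mathcal V(\kappa)$ for some $\kappa\asymp1/\rho$. In constant curvature it is $\rho$-strongly monotone.*

*Proof.* The fields $Z$ and $X$ are smooth and fixed, so $A_\rho$ has Lipschitz constant $O(1)$. A Killing field satisfies $\langle\nabla_\xi Z,\xi\rangle=0$, which settles the case of constant curvature.

Let $Z=JX$. Along a unit-speed geodesic $[0,\ell]\to C$ with tangent $T$, put
$$p=\langle X,T\rangle,\qquad q=\langle JX,T\rangle,\qquad w=\rho p+q.$$
We must show that $w(0)\ge0$ implies $w(\ell)\gtrsim\rho\ell$. We have $p'\ge1$. If the extended geodesic passes through $o$, then $q\equiv0$ and we are done. Otherwise $q$ never vanishes. The Hessian of $t^2/2$ and the identities $p^2+q^2=t^2$ and $(t^2)'=2p$ give
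$$p'=1+\vartheta q^2,\qquad q'=-\vartheta pq,\qquad \vartheta=\frac{tG_t/G-1}{t^2}.$$
By Hessian comparison, $0\le\vartheta\lesssim1$.

If $q<0$, then $p(0)\ge0$, so $q'\ge0$ and $w'\ge\rho$ throughout.

If $q>0$, choose $s\in[0,\ell]$ with $p\le0$ on $(0,s)$ and $p\ge0$ on $(s,\ell)$. On $(0,s)$ we have $w'\ge\rho$, so $w(s)\ge\rho s$. This suffices if $s=\ell$. Otherwise $p(s)\ge0$, and $|q'|\lesssim q$ gives $q(\ell)\ge cq(s)$ for a constant $c\in(0,1]$. Hence $w(\ell)\ge\rho(\ell-s)+cw(s)\ge c\rho\ell$. ∎

The next lemma is the main estimate. Let $\Omega=\{x\in\Sigma:r/2\le t(x)\le4r\}$.

**Lemma 3.** *There is a constant $\sigma\in(0,1)$ and, for every small $\rho$, an angle $\alpha=2\pi/N\asymp\rho$ with $N$ a power of two, such that the following holds. Let $f$ be a reformulation of $A_\rho$ satisfying (C1)–(C3). For $x=(h,\varphi)\in\Omega$, put $x^+=(h,\varphi+\alpha)$ and $u(x)=-f(x,x^+)$. Then:*

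(i) *$f(x,\cdot)\le0$ on the sector $S(x)=\{(t,\varphi+\psi):0\le t\le2h,\ \sigma\alpha\le\psi\le2\alpha\}$;*

(ii) *if $C$ is not flat, then $0\le u(x)\lesssim\gamma\rho^2$.*

*Proof.* We first fix $\sigma$. If $C$ is flat, take $\sigma=1/2$. Otherwise $G(\cdot,\varphi)$ is convex, and strictly convex near $0$, so $\frac32G(2h/3,\varphi)<G(h,\varphi)$. By compactness there are $\tau\in(2/3,1)$ and $\sigma,\chi\in(0,1)$ such that, with $\nu=(1-\tau)/(2-\tau)$,
$$2(1-\nu)G(\tau h,\varphi)+\nu\sigma G(2h,\varphi)\le\chi G(h,\varphi)\quad\text{on }\Omega.\tag{5}$$

(i) Let $y=(2h,\varphi+\psi)$. The diffeomorphism $\log_y$ maps the radial geodesic through $y$ onto the line perpendicular to $E(y)$, and it preserves the two sides. The circle of radius $h$ crosses that geodesic transversally. Hence $-\langle E(y),\log_yx\rangle\gtrsim\psi$ for small $\psi>0$, uniformly on $\Omega$. It follows that
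$$f_{A_\rho}(y,x)\ge c\psi-6h^2\rho$$
for a constant $c>0$. Choose $\alpha=2\pi/N\asymp\rho$ so that the right side is nonnegative for $\psi\ge\sigma\alpha$. Lemma 1(i) then gives $f(x,y)\le0$ for $\sigma\alpha\le\psi\le2\alpha$. It also gives $f(x,o)\le0$, because $A_\rho(o)=0$. Convexity along $[o,y]$ proves (i).

(ii) Write $g=f(x,\cdot)$ and consider the points
$$x^{++}=(h,\varphi+2\alpha),\qquad m=(\tau h,\varphi+2\alpha),\qquad e=(2h,\varphi+\sigma\alpha).$$
Let $p\in[m,e]$ satisfy $d(m,p)=\nu d(m,e)$. Since $g(o)\le0$ and $g(e)\le0$, convexity gives
$$g(p)\le(1-\nu)g(m)\le\theta g(x^{++}),\qquad\theta=\frac{\tau}{2-\tau}\in(1/2,1).$$

The point $x$ divides the radial segment from $(\tau h,\varphi)$ to $(2h,\varphi)$ in the same ratio $\nu$. Convexity of the distance and (5) yield
$$d(p,x)\le(1-\nu)d(m,(\tau h,\varphi))+\nu d(e,(2h,\varphi))\le\chi G(h,\varphi)\alpha+O(\alpha^2).$$
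As $\|\nabla\varphi\|=1/G$, the angular coordinate of $p$ is at most $\varphi+\chi\alpha+O(\alpha^2)$. This is less than $\varphi+\alpha$ for small $\rho$.

The segment $[p,x^{++}]$ stays within $O(\alpha)$ of $x$. It therefore contains a point $z=(h+O(\alpha),\varphi+\alpha)$. Since $g(x^{++})\le0$,
$$g(z)\le\max\{g(p),g(x^{++})\}\le\theta g(x^{++}).$$
The point $x^+$ is within $O(\alpha)$ of $z$, and it lies between $z$ and one of $o$ and $(2h,\varphi+\alpha)$. By (i), $g(x^+)\le(1-O(\alpha))\theta g(x^{++})$. Because $\theta>1/2$, there is a constant $\eta\in(0,1)$ such that, for small $\rho$,
$$-f(x,x^{++})\le(2-\eta)u(x).\tag{6}$$

On the other hand, (C2) gives $u(x)+u(x^+)\le-f(x,x^{++})+O(\gamma\alpha^2)$. Together with (6),
$$u(x^+)\le(1-\eta)u(x)+O(\gamma\alpha^2).$$
Every orbit of $x\mapsto x^+$ is a cycle of $N$ points. Taking the maximum over the orbit gives $\eta\max u\lesssim\gamma\alpha^2$. Finally, $u\ge0$ by (i). ∎

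We can now prove the main result.

**Theorem 1.** *Let $C$ be a convex body in a Hadamard manifold of dimension at least two. For all sufficiently large $\kappa$, the following hold.*

(i) *If $C$ is flat, then $\Gamma_C(\kappa)\asymp\kappa$.*

(ii) *If $C$ is not flat, and is two-dimensional or of constant curvature, then $\Gamma_C(\kappa)\asymp\kappa^2$. In constant curvature, the lower bound is attained by smooth strongly monotone fields.*

(iii) *In every other case, $\Gamma_C(\kappa)=+\infty$. In fact, some smooth strongly monotone field on $C$ has no reformulation satisfying (C1) and (C3).*

*Proof.* **Step 1: the lower bounds in (i) and (ii).** By Lemma 2, choose $\rho\asymp1/\kappa$ with $A_\rho\in\mathcal V(\kappa)$. Let $f$ be a reformulation satisfying (C1)–(C3) and (SP), and let $x=(h,\varphi)\in\Omega$. Since $f(o,x)\ge0$, we have $f(x,o)\le-\beta h^2$. The point $x^+$ is the midpoint of $o$ and $(2h,\varphi+\alpha)$, so Lemma 3(i) gives
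$$u(x)\ge\beta h^2/2.\tag{7}$$
In case (ii), Lemma 3(ii) now yields $\gamma/\beta\gtrsim\rho^{-2}$.

In case (i), let $U_j$ be the average of $-f((h,\phi),(h,\phi+j\alpha))$ over $\phi\in\{0,\alpha,\dots,(N-1)\alpha\}$. By (C2),
$$\frac{U_{2j}}{2j}\ge\frac{U_j}{j}-\gamma j\alpha^2h^2.$$
Sum over $j=1,2,4,\dots,N/2$ and use $U_N=0$. This gives $U_1\le2\pi\gamma\alpha h^2$, and (7) yields $\gamma/\beta\gtrsim1/\rho$.

**Step 2: the upper bounds.** In case (i), take $f=f_A$, with $\gamma=L/2$ and $\beta=\rho$.

In case (ii), scale $A$ so that $L=1$ and $\rho=1/\kappa$. We claim that $\|A\|\lesssim1$. Take a small geodesic triangle of fixed shape with vertex $o$, lying in a totally geodesic surface tangent to $A(o)$. By the Gauss–Bonnet theorem, parallel transport around it rotates $A(o)$ by a fixed angle in $(0,\pi)$. By the Lipschitz condition, it moves $A(o)$ by at most the perimeter. Thus $\|A(o)\|\lesssim1$, and the claim follows.

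Fix $k>0$ such that the curvature is at least $-k^2$ within distance $2$ of $C$. If $A(x)=0$, set $f(x,\cdot)=0$. Otherwise put
$$a=\|A(x)\|,\qquad\delta=\min\left\{1,\frac{\rho}{2k^2a}\right\},\qquad\zeta(s)=\exp_x(-sA(x)/a),$$
and define
$$H_x=\{z\in\mathcal M:\langle\zeta'(\delta),\log_{\zeta(\delta)}z\rangle\ge0\},\qquad f(x,y)=a\,(d(y,H_x)-\delta).\tag{8}$$

In a surface or a hyperbolic space, $H_x$ is convex and has totally geodesic boundary. So $f(x,\cdot)$ is convex, vanishes at $x$, and has gradient $A(x)$ there. Hence $f$ is a reformulation. It is continuous, also at zeros of $A$ because $|f(x,y)|\le a\,d(x,y)$. Thus (C3) and (C4) hold. By Hessian comparison, $D=d(\cdot,H_x)$ satisfies
$$0\le\operatorname{Hess}D\le k\tanh(kD)\le k^2D\tag{9}$$
at points of $C$ where $0<D\le2$.

To verify (SP), suppose first that $f_A(x,y)\le-\rho\ell^2/2$, where $\ell=d(x,y)>0$. Then $a\ge\rho\ell/2$. Regard $D$ as a function of arclength $s$ on $[x,y]$, so that $D(0)=\delta$ and $D'(0)\le-\rho\ell/(2a)$. While $0<D\le\delta$, (9) gives $D''\le\rho/(2a)$, and therefore
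$$D'(s)\le-\frac{\rho(\ell-s)}{2a}.$$
So $D$ decreases until it vanishes or $s=\ell$. If it does not vanish, integration gives $f(x,y)\le-\rho\ell^2/4$. If it vanishes, the geodesic stays in $H_x$ from then on, since it meets $\partial H_x$ transversally and only once. In that case
$$f(x,y)=-a\delta\le-\tfrac\rho2\min\{\ell,k^{-2}\}.$$
As $\ell\le\operatorname{diam}C$, both cases give $f(x,y)\le-\beta\ell^2$ with $\beta\asymp\rho$. By Lemma 1(ii), this conclusion applies to at least one ordering of every pair of distinct points. Hence (SP) and (C1) hold.

To verify (C2), we use
$$0\le f(x,y)-f_A(x,y)\lesssim\frac a\delta\,d^2(x,y)\lesssim\kappa\,d^2(x,y).\tag{10}$$
The first inequality is convexity. The second follows from (9) if $d(x,y)<\delta$, and from $|f|,|f_A|\le a\,d(x,y)$ otherwise. The third uses $a\lesssim1$.

Next, the vector $V=\log_xz-\log_xy-P_{x,y}\log_yz$ is smooth in $(x,y,z)$ and vanishes when $x=y$ or $y=z$. Hence $\|V\|\lesssim d(x,y)d(y,z)$ on $C$, and
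$$f_A(x,z)-f_A(x,y)-f_A(y,z)=\langle A(x),V\rangle+\langle P_{y,x}A(x)-A(y),\log_yz\rangle\lesssim d(x,y)d(y,z).$$
With (10), this gives (C2) with $\gamma\lesssim\kappa$. Thus $\gamma/\beta\lesssim\kappa^2$.

**Step 3: case (iii).** Here the dimension is at least three. By Schur's lemma, there is an interior point $o$ at which the sectional curvature depends on the plane. There are then orthonormal $u,v,w\in T_o\mathcal M$ with
$$b:=\tfrac13\langle R(u,v)v,w\rangle>0.$$
Indeed, otherwise every vector of $v^\perp$ would be an eigenvector of $R(\cdot,v)v$. This operator would be a scalar on $v^\perp$, and the scalars for perpendicular unit vectors would agree. Any two vectors have a common perpendicular, so all sectional curvatures at $o$ would agree.

Use normal coordinates at $o$. The metric is $\delta_{ij}+q_{ij}(x)+O(|x|^3)$ with $q_{ij}$ quadratic, and geodesics satisfy
$$\ddot x=-\tfrac23R(x,\dot x)\dot x+O(|x|^2|\dot x|^2).\tag{11}$$
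With summation over repeated indices, write $-w^k\partial_kq_{ij}=T_{ijl}x^l$ and set
$$W^j=w^j+\tfrac14(T_{ijl}+T_{lji}-T_{ilj})x^ix^l.$$
Then $\partial_iW^j+\partial_jW^i=T_{ijl}x^l$, so the Lie derivative of the metric along $W$ is $O(|x|^2)$. Thus $|\langle\nabla_\xi W,\xi\rangle|\le c\,t^2\|\xi\|^2$ on $C$ for a constant $c$. Since $\langle\nabla_\xi(t^2X),\xi\rangle\ge t^2\|\xi\|^2$, the smooth field
$$A=W+(ct^2+\varepsilon^2)X$$
is $\varepsilon^2$-strongly monotone on $C$, and $A(o)=w$. Integrating along radial geodesics gives
$$f_A(y,o)=-\langle w,y\rangle+O(\varepsilon^4)\quad\text{for }|y|\le2\varepsilon.\tag{12}$$

Let $\zeta$ be the geodesic with $\zeta(0)=m:=\varepsilon u+\frac b2\varepsilon^3w$ and $\dot\zeta(0)=v$. For $|s|\le\varepsilon$, (11) gives $\langle\ddot\zeta(s),w\rangle=-2b\varepsilon+O(\varepsilon^2)$. Hence
$$\langle\zeta(\pm\varepsilon),w\rangle=-\tfrac b2\varepsilon^3+O(\varepsilon^4).$$
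By (12), $f_A(\zeta(\pm\varepsilon),o)>0$ once $\varepsilon$ is fixed small enough.

Suppose that $f$ is a reformulation satisfying (C1) and (C3). Lemma 1(i) gives $f(o,\zeta(\pm\varepsilon))\le0$, and so $f(o,m)\le0$. But $f_A(o,-m)<0$, so $f(o,z)<0$ for some $z\in[o,-m]$ with $z\ne o$. The point $o$ lies strictly between $z$ and $m$. Convexity gives $f(o,o)<0$, a contradiction. ∎

**Remark 1.** In case (ii), the variational inequality has a solution by [4]. Run (1)–(2) with the bifunction (8), $\mu=1/2$ and $\lambda_0=1/(4\gamma)$. By (3), every $O(\kappa^2)$ iterations halve the distance to the solution.

## 4 Lower bounds on the rate of convergence

Theorem 1 limits what (3) can guarantee. We now bound the progress of the iterates themselves. Recall that $A_\rho$ has condition number $O(1/\rho)$ and that its variational inequality has the unique solution $o$.

**Theorem 2.** *Let $C$ be a nonflat convex body in a Hadamard surface, with $o$, $r$ and $A_\rho$ as in Section 3. There is a constant $c>0$ such that the following holds for all small $\rho$ and all $\Lambda\ge1$. Let $f$ be any reformulation of $A_\rho$ satisfying (C1)–(C3). If $d(x_0,o)=2r$ and the stepsizes in (1) satisfy $\lambda_n\le\Lambda/\gamma$, then*
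$$d(x_n,o)>r\qquad\text{for all }n\le\frac{c}{\Lambda^2\rho^2}.$$
*This applies to the rule (2) for every $\mu\in(0,1)$ and every $\lambda_0\le\Lambda/\gamma$.*

*Proof.* By decreasing $c$, we may assume that $\Lambda\rho$ is small. For $x\in\Omega$, the sector $S(x)$ contains a ball about $x^+$ of radius $s\asymp\rho$. Given $z\in C$, extend $[z,x^+]$ beyond $x^+$ by length $s$. Convexity and Lemma 3 give
$$-f(x,z)\le\left(1+\frac{d(z,x^+)}s\right)u(x)\lesssim\gamma\rho\,(\rho+d(x,z)).\tag{13}$$

Write $x,y,x',\lambda$ for $x_n,y_n,x_{n+1},\lambda_n$, and suppose that $r\le t(x)\le3r$. Comparing $y$ with $x$ in the first subproblem gives
$$d^2(x,y)\le-2\lambda f(x,y)\lesssim\Lambda\rho\,(\rho+d(x,y)).$$
So $d(x,y)\lesssim\Lambda\rho$ and $y\in\Omega$. Comparing $x'$ with $y$ in the second subproblem gives $d^2(x,x')\le d^2(x,y)-2\lambda f(y,x')$. By (13) at $y$, it follows that $d(x,x')\lesssim\Lambda\rho$ and $-\lambda f(y,x')\lesssim\Lambda^2\rho^2$. Now (4) and Lemma 3(i) yield
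$$d^2(x',z)\le d^2(x,z)+O(\Lambda^2\rho^2),\qquad z\in S(y).\tag{14}$$

Taking $z=o$ gives $t(x')\le t(x)+O(\Lambda^2\rho^2)$.

Next take $z=(2t(y),\varphi(y)+\alpha)$. The path from $x$ to $z$ that is linear in polar coordinates has radial extent $2t(y)-t(x)\ge r/2$ and angular extent $O(\Lambda\rho)$. Hence
$$d(x,z)\le2t(y)-t(x)+O(\Lambda^2\rho^2).$$
Since $d(x',z)\ge2t(y)-t(x')$, inequality (14) gives $t(x')\ge t(x)-O(\Lambda^2\rho^2)$.

Thus $t(x_n)$ changes by $O(\Lambda^2\rho^2)$ per iteration while it lies in $[r,3r]$. The theorem follows. ∎

For bifunctions built from the field by an invariant pointwise formula, the stepsize restriction can be removed on the whole hyperbolic plane. Let $\mathbb H^2$ have curvature $-1$, and put
$$B_\rho=\frac{JX+\rho X}{\max\{1,t\}}.$$
By the proof of Lemma 2, $B_\rho$ is pseudomonotone on $\mathbb H^2$, and its restriction to $\bar B(o,4)$ has condition number $O(1/\rho)$.

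**Theorem 3.** *Let $C=\mathbb H^2$ and $0<\rho\le1/10$. Suppose that, for some function $F$,*
$$f(x,y)=F\big(\|B_\rho(x)\|,\ d(x,y),\ \langle B_\rho(x),\log_xy\rangle\big).$$
*Assume (C3), and assume that $f(x,o)\le0$ for all $x$, as holds for every pseudomonotone reformulation. Then, for arbitrary positive stepsizes in (1),*
$$d(x_{n+1},o)\ge d(x_n,o)-5\rho^2\qquad\text{whenever }d(x_n,o)\ge2.$$
*In particular, reducing the distance from $4$ to $2$ takes at least $2/(5\rho^2)$ iterations.*

*Proof.* On the set $\{t\ge1\}$, the norm of $B_\rho$ is constant. The angle $\omega$ between $-B_\rho(x)$ and $\log_xo$ is also constant, with $\cos\omega=\rho/\sqrt{1+\rho^2}$.

Fix $x$ in this set, and consider the two rays from $x$ that make angle $\omega$ with $-B_\rho(x)$. Let $\xi_\pm$ be their ideal endpoints. If $z$ lies on either ray at distance $s\ge1$ from $x$, the form of $f$ gives $f(x,z)=f(\tilde x,o)\le0$ for any $\tilde x$ with $t(\tilde x)=s$.

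Take any $p\in\mathbb H^2$, apply convexity on $[p,z]$, and let $z\to\xi_\pm$. This shows that $f(x,\cdot)\le f(x,p)$ on both rays from $p$ to $\xi_\pm$. The sublevel set is closed and convex, so it also contains the geodesic line $\ell_x$ joining $\xi_-$ to $\xi_+$. As $p$ was arbitrary, every point of $\ell_x$ minimizes $f(x,\cdot)$. The angle of parallelism formula gives $\tanh d(x,\ell_x)=\cos\omega$, so $d(x,\ell_x)=\operatorname{arsinh}\rho\le\rho$.

Now write $x,y,x'$ for $x_n,y_n,x_{n+1}$, with $h=t(x)\ge2$. By (4), $d(x,y)\le d(x,\ell_x)\le\rho$, so $\ell_y$ is defined. Again by (4), $d(x',z)\le d(x,z)$ for all $z\in\ell_y$. Let $\xi$ be the endpoint of $\ell_y$ whose ray from $y$ misses $o$, and let $b$ be its Busemann function. Letting $z\to\xi$ gives $b(x')\le b(x)$.

At $y$ we have $\|\nabla t+\nabla b\|=2\cos\omega\le2\rho$. On $[x,y]$, the Hessians of $b$ and $t$ have norms $1$ and $\coth t<1.1$. So $\|\nabla t+\nabla b\|\le4.1\rho$ at $x$. The angle $\psi$ between $\nabla t$ and $-\nabla b$ at $x$ therefore satisfies $\sin(\psi/2)\le2.05\rho$.

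Since $b$ is $1$-Lipschitz, the hyperbolic law of cosines gives
$$t(x')\ge b(o)-b(x)=\ln(\cosh h+\sinh h\cos\psi)\ge h+\ln\cos^2(\psi/2)\ge h-5\rho^2.\qquad∎$$

**Remark 2.** The hypotheses of Theorem 3 are met by the reformulation (8) of $B_\rho$ with the fixed value $\delta=\operatorname{arsinh}\rho$. Indeed, the ray from $x$ through $o$ is then asymptotic to $\partial H_x$, so $d(\cdot,H_x)$ does not increase along it.

## 5 An example with positive definite matrices

The obstruction in Theorem 1(iii) already occurs for a regularized Lyapunov operator.

**Example 1.** Let $\mathcal M$ be the manifold of $2\times2$ symmetric positive definite matrices, with $\langle U,V\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}V)$. Let $C$ be a closed convex set containing $\bar B(I,8)$. Put $D=\operatorname{diag}(1,0)$ and
$$A(P)=DP+PD+\rho P\log P,\qquad0<\rho\le1/13.$$
The field $DP+PD$ generates the isometries $P\mapsto e^{sD}Pe^{sD}$, and $P\log P=-\log_PI$. Hence $A$ is $\rho$-strongly monotone, and
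$$f_A(I,Q)=2(\log Q)_{11},\qquad f_A(Q,I)=-2(\log Q)_{11}-\rho\|\log Q\|_F^2.$$
For
$$Q_\pm=\exp\begin{pmatrix}-2&\pm4\\ \pm4&4\end{pmatrix}$$
we get $f_A(Q_\pm,I)=4-52\rho\ge0$.

Both matrices have determinant $e^2$. Their geodesic midpoint is the positive multiple of $Q_++Q_-$ with this determinant, namely
$$Q_0=\operatorname{diag}(e^{1-s},e^{1+s}),\qquad\tanh s=\tfrac35\tanh5.$$
Since $s<\ln2<1$, we have $f_A(I,Q_0^{-1})<0$. The last paragraph of the proof of Theorem 1 applies with $o=I$ and $m=Q_0$. Thus $A$ has no reformulation satisfying (C1) and (C3).

## 6 Concluding remarks

The rate in [1] contains no curvature term, but curvature restricts the bifunctions to which it applies. For strongly pseudomonotone variational inequalities on a convex body, Theorem 1 measures this restriction up to constants depending on the body. In particular, a curvature-free bound of order $\kappa$, of the kind requested in [10], cannot be deduced from (3) by reformulation.

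These results are not lower bounds for all first-order methods, since an algorithm may use the field without forming a convex bifunction. Theorems 2 and 3 also leave open the behaviour of (1) with stepsizes much larger than $1/\gamma$ when the domain is bounded or the bifunction is not of the invariant form.
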